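# Sharp sieve bounds for quantum tomography with an arbitrary measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed but arbitrary measurement is performed on each of $n$ copies of a quantum state, and the likelihood is maximized over the density matrices on an $N$-dimensional subspace. We show that the squared Hellinger risk for the outcome distribution is at most a universal constant times the sum of the squared approximation error and $\min\{\sqrt{N/n},N^2/n\}$. For ideal homodyne tomography and $2\le N\le n$, no estimator has a maximal risk of smaller order over the number state sieve. Sieves of dimension $N(n)\to\infty$ give Hellinger consistency for all measurements and states exactly when $N(n)=o(n)$, whereas the usual bracketing entropy condition stops at $o(\sqrt n)$. We also construct an informationally complete measurement, in infinite dimensions, that admits no consistent estimator of the state.

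## 1. Introduction

A density matrix of size $N$ has $N^2-1$ real parameters, so one expects that fitting it to fewer than $N^2$ observations will mostly reproduce noise. The first consistency theorem for maximum likelihood in homodyne tomography agrees with this expectation. Gill and Guţă [8] truncate the matrix at a level $N(n)$ that grows at least like a power of $n$ and is $o((n/\log n)^{1/2})$. Under an assumption on how well the truncated model approximates the true state, they prove that the fitted distribution converges in Hellinger distance. They then deduce that the fitted state converges in trace norm.

Their proof of Hellinger consistency uses very little about the detector. It needs only that the map from states to distributions is linear, positive and contractive, which is true of every quantum measurement. We therefore ask for the best theorem that holds for every measurement.

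The answer does not follow the parameter count. For a state in the sieve, the worst squared Hellinger risk of maximum likelihood, over all measurements, has the exact order

$$
r(N,n)=\min\Big\{1,\ \sqrt{N/n},\ N^2/n\Big\},\qquad N\ge2. \tag{1.1}
$$

There are no logarithmic factors, and the number of parameters governs the risk only when $n\ge N^3$. For a state outside the sieve, the upper bound acquires the squared Hellinger approximation error. Outcomes that are impossible under every state of the sieve are then left out of the likelihood.

The lower bound holds for all estimators, and ideal homodyne tomography already attains it. In this sense the experiment studied in [8] is as hard as any.

It follows that $N(n)\to\infty$ and $N(n)=o(n)$ suffice for Hellinger consistency, with no assumption on the state, the measurement or the basis of truncation. Thus one may fit almost $n^2$ parameters to $n$ observations. An example shows that $o(n)$ cannot be relaxed for all measurements at once.

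We also find the limits of the two other steps in [8]. Their bound $N^2\log(N/\delta)$ on the entropy with bracketing can be lowered to order $N^2\log(1/\delta)$, and for general measurements no further. So the range between $\sqrt n$ and $n$ needs a different argument. The passage from distributions to states works for homodyne detection at every positive efficiency, but it does not follow from identifiability. We give an identifiable model in which a single matrix element has no consistent estimator at all.

Bracketing is also the basis of the later likelihood results of Artiles, Gill and Guţă [1] and of Kahn [13]. Baraud and Birgé [3] showed that maximum likelihood over a convex model satisfies a Hellinger oracle inequality. Combined with a dimension count, this gives $N^2/n$ up to a logarithm.

The closest results we know come from stochastic optimization and concern other estimators. Lin, Hsu and Li [15] obtain expected excess logarithmic loss $2\sqrt{N\log N/n}+(\log N)/n$ for an averaged online algorithm. Tsai, Cheng and Li [18] obtain $O(\sqrt{N/n}\,\log n+N(\log n)^3/n)$ for another, and the algorithm of [19] gives $O(N^2\log(N+n)/n)$. For states in the sieve these quantities bound the squared Hellinger risk. Hence the powers in (1.1) were known to be attainable up to logarithms. We remove the logarithms, do so for maximum likelihood itself and for arbitrary true states, and prove the matching homodyne lower bound.

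The main step is Lemma 4.2. A suitably saturated likelihood ratio is a Gaussian average of a Lipschitz function of one *linear* form. This replaces the norm of a random matrix, which would cost a logarithm, by the length of a random vector.

Section 2 fixes notation. Section 3 proves the lower bound, and Section 4 treats entropy and the upper bound. Section 5 deals with consistency and ends with some concluding remarks.

## 2. States, measurements and sieves

Let $\mathcal H$ be a separable complex Hilbert space, with inner product linear on the right. A *state* is a positive operator of trace one. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *measurement* is a positive operator valued measure $\mathbf M$ on a measurable space $\Omega$. In the state $\rho$ its outcome has distribution $P_\rho(E)=\operatorname{Tr}(\rho\,\mathbf M(E))$. The measurement is *informationally complete* if $\rho\mapsto P_\rho$ is one-to-one.

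Fix a $\sigma$-finite measure $\mu$ dominating all the $P_\rho$, for example the distribution of a faithful state, and write $p_\rho$ for the densities. The Hellinger distance is given by $h^2(P,P')=\int(\sqrt p-\sqrt{p'})^2d\mu$. Its square is jointly convex, and

$$
\tfrac14\|p_\rho-p_\tau\|_{L^1}^2\le h^2(P_\rho,P_\tau)\le\|p_\rho-p_\tau\|_{L^1}\le\|\rho-\tau\|_1. \tag{2.1}
$$

Let $V\subset\mathcal H$ have dimension $N$. The *sieve* $\mathcal Q(V)$ is the set of states supported on $V$. The compression of $\mathbf M$ to $V$ has a density $A(z)$ with values in the positive matrices, so that

$$
p_\tau(z)=\operatorname{Tr}(\tau A(z))\quad(\tau\in\mathcal Q(V)),\qquad \int\operatorname{Tr}A\,d\mu=N. \tag{2.2}
$$

The first formula also defines $p_\Delta$ for any selfadjoint $\Delta$ on $V$.

The data $Z_1,\dots,Z_n$ are independent with law $P_\rho$, and $\mathbb P_n$ is their empirical measure. The *sieve maximum likelihood estimator* $\hat\rho$ is any measurable maximizer over $\mathcal Q(V)$ of

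$$
\sum_{i:\,A(Z_i)\neq0}\log p_\tau(Z_i).
$$

We put $\hat P=P_{\hat\rho}$. Almost surely no observation is omitted if $\rho\in\mathcal Q(V)$, and none is ever omitted in homodyne tomography with the number state sieve. Differentiating along the segment from $\hat\rho$ to $\tau$ gives

$$
\sum_{i:\,A(Z_i)\ne0}\Big(\frac{p_\tau(Z_i)}{p_{\hat\rho}(Z_i)}-1\Big)\le0\qquad\text{for all }\tau\in\mathcal Q(V). \tag{2.3}
$$

## 3. A lower bound for quantum homodyne tomography

Let $\mathcal H=L^2(\mathbb R)$, with position $\mathbf Q$, momentum $\mathbf P$ and Hermite functions $\psi_k$, so that $(\mathbf Q^2+\mathbf P^2)\psi_k=(2k+1)\psi_k$. Ideal homodyne detection chooses a uniform phase $\phi\in[0,\pi]$, measures $\cos\phi\,\mathbf Q+\sin\phi\,\mathbf P$, and records the result $x$ together with $\phi$. We take $\mu=dx\,d\phi/\pi$.

The Fourier transform of $p_\tau(\cdot,\phi)$ at $s$ is $\chi_\tau(s\cos\phi,s\sin\phi)$, where

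$$
\chi_\tau(w)=\operatorname{Tr}\big(\tau e^{i(w_1\mathbf Q+w_2\mathbf P)}\big).
$$

We use the Plancherel identity $\int_{\mathbb R^2}|\chi_T|^2dw=2\pi\|T\|_2^2$, valid for trace-class $T$.

Let $V_N$ be the span of $\psi_0,\dots,\psi_{N-1}$. On $V_N$ we have $A=vv^*$, where $v(x,\phi)=(\psi_k(x)e^{ik\phi})_{k<N}$. The maximally mixed state $\mathbf 1/N$ has density $p_0=\|v\|^2/N$, and we call its distribution $P_0$.

**Lemma 3.1.** *Every selfadjoint $\Delta$ on $V_N$ satisfies*

$$
\int\frac{p_\Delta^2}{p_0}\,d\mu\ge\frac{\|\Delta\|_2^2}{4\pi}.
$$

*Proof.* Assume $\|\Delta\|_2=1$, so that $|\chi_\Delta|^2/2\pi$ is a probability density. Up to sign, $w_2\chi_\Delta$ and $w_1\chi_\Delta$ are the characteristic functions of $[\mathbf Q,\Delta]$ and $[\mathbf P,\Delta]$. Therefore

$$
\frac1{2\pi}\int|w|^2|\chi_\Delta|^2dw=\|[\mathbf Q,\Delta]\|_2^2+\|[\mathbf P,\Delta]\|_2^2\le4\operatorname{Tr}\big(\Delta(\mathbf Q^2+\mathbf P^2)\Delta\big)\le8N.
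$$

Plancherel's theorem in $x$, polar coordinates and Jensen's inequality give

$$
\int p_\Delta^2\,d\mu=\frac1{2\pi^2}\int\frac{|\chi_\Delta(w)|^2}{|w|}\,dw\ge\frac1{\pi\sqrt{8N}}.
$$

A unit vector $f\in V_N$ satisfies $|f(x)|^2\le\|f\|\,\|f'\|\le\sqrt{2N}$. Taking the supremum over $f$ shows that $\|v\|^2\le\sqrt{2N}$. Hence $p_0\le\sqrt{2/N}$, and the lemma follows. ∎

We apply the lemma to a family of projections whose rank depends on the sample size. Such families are used for lower bounds on state estimation by Haah et al. [9]. The Gaussian comparison in the proof goes back to Hayden, Leung and Winter [10].

**Theorem 3.2.** *In ideal homodyne tomography, for all $N\ge2$ and $n\ge1$,*

$$
\inf_{\tilde P}\ \sup_{\rho\in\mathcal Q(V_N)}\mathbb E_\rho\,h^2(\tilde P,P_\rho)\ge c\,r(N,n),
$$

*where the infimum is over all estimators of the distribution based on $n$ observations.*

*Proof.* Suppose first that $N\ge100$, and let $1\le k\le N/2$. Let $G$ be an $N\times k$ matrix of independent standard complex Gaussians, and let $\Pi$ project onto its range.

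By unitary invariance, $\mathbb E[GG^*\mid\Pi]=N\Pi$. So for a fixed projection $\Pi'$ of rank $l$, the variable $N\operatorname{Tr}\Pi\Pi'$ is a conditional expectation of $\operatorname{Tr}(\Pi'GG^*)$, which has the Gamma distribution with shape $kl$. Jensen's inequality with $l=k$ gives

$$
\mathbb P\big(\operatorname{Tr}\Pi\Pi'\ge3k/4\big)\le e^{-3Nk/16}(4/3)^{k^2}\le e^{-Nk/25}. \tag{3.1}
$$

With $l=1$ it gives $\mathbb E(N\langle u,\Pi u\rangle-k)^4\le3k^2+6k\le9k^2$ for every unit vector $u$.

Put $y_\Pi=p_{\Pi/k}/p_0-1$. Taking $u=v/\|v\|$ shows that $\mathbb E\int y_\Pi^4\,dP_0\le9/k^2$. Thus, with probability at least $1/2$,

$$
\int y_\Pi^4\,dP_0\le18/k^2. \tag{3.2}
$$

Among the rank $k$ projections satisfying (3.2), choose a maximal family $\Pi_1,\dots,\Pi_J$ with $\operatorname{Tr}\Pi_i\Pi_j<3k/4$ for $i\ne j$. By maximality and (3.1), $J\ge\frac12e^{Nk/25}$. In particular $\log J\ge\max\{Nk/50,\,4\log2\}$.

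For $i\neq j$ we have $\|\Pi_i-\Pi_j\|_2^2>k/2$. By Lemma 3.1, the function $y=y_{\Pi_i}-y_{\Pi_j}$ has $\|y\|_{L^2(P_0)}^2\ge1/(8\pi k)$. Hölder's inequality and (3.2) now give

$$
\|y\|_{L^1(P_0)}\ge\frac{\|y\|_{L^2(P_0)}^3}{\|y\|_{L^4(P_0)}^2}\ge\frac c{\sqrt k}.
$$

Define

$$
\rho_j=(1-\theta)\frac{\mathbf 1}N+\theta\frac{\Pi_j}k,\qquad\theta^2=\min\Big\{1,\frac{Nk^2}{1000\,n}\Big\},\quad\theta>0.
$$

By (2.1), the $P_{\rho_j}$ are separated by $c\theta/\sqrt k$ in Hellinger distance. Their Kullback–Leibler divergences from $P_0$ are at most $\theta^2\int y_{\Pi_j}^2dP_0\le5\theta^2/k$. By Fano's inequality [20], every rule for recovering $j$ has average error probability at least

$$
1-\frac{5n\theta^2/k+\log2}{\log J}\ge\frac12.
$$

The minimax risk is therefore at least $c\theta^2/k\ge c'\min\{1/k,\,Nk/n\}$, with $c'>0$ absolute.

Take $k=\min\{\lceil\sqrt{n/N}\,\rceil,\lfloor N/2\rfloor\}$. If $k$ equals the first entry, the bound is at least $c\min\{1,\sqrt{N/n}\}$. Otherwise $N/3\le k<\sqrt{n/N}$, and the bound is at least $cN^2/n$.

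For $2\le N<100$ it suffices to prove a lower bound $c/n$. Compare the states $\frac{1+\theta}2\psi_0\psi_0^*+\frac{1-\theta}2\psi_1\psi_1^*$ with $\theta=0$ and $\theta=n^{-1/2}$. Their densities are $c/\sqrt n$ apart in $L^1$, and the divergence of the second sample law from the first is at most one. The two-point bound [20] completes the proof. ∎

## 4. Sieve maximum likelihood estimation

We return to an arbitrary measurement and first determine what bracketing can achieve. As in [8], $H_{B,1}(\delta,\cdot)$ is the logarithm of the least number of order intervals of width at most $\delta$ needed to cover a class. For densities we use the pointwise order and the $L^1$ norm. For states we use the operator order and the trace norm.

Let $\mathcal P_{\rm unif}$ be the class of densities $p_\tau(u)=N\langle u,\tau u\rangle$, $\tau\in\mathcal Q(V)$, with respect to the uniform distribution on the unit sphere of $V$. It comes from the measurement with $A(u)=Nuu^*$. The upper bound below also follows from the entropy numbers of Schatten classes [11]. Our interest is in the lower bound.

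**Proposition 4.1.** *For $N\ge2$ and $0<\delta\le1$,*

$$
(N^2-1)\log\frac c\delta\le H_{B,1}(\delta,\mathcal P_{\rm unif})\le H_{B,1}(\delta,\mathcal Q(V))\le(N^2-1)\log\frac C\delta.
$$

*Proof.* The middle inequality is the observation of [8] that a measurement maps brackets to brackets of the same width.

Work in the Euclidean space of traceless selfadjoint matrices, which has dimension $m=N^2-1$. Let $\operatorname{vr}(L)$ be the radius of the ball with the same volume as $L$. Let $\Theta$ be uniform on the unit sphere and put $w=\mathbb E\|\Theta\|_\infty$. We use two standard facts [2]. One is $w\le C/\sqrt N$. The other is Urysohn's inequality, $\operatorname{vr}(L)\le\mathbb E\sup_{\Delta\in L}\operatorname{Tr}\Delta\Theta$ for compact convex $L$. For the unit balls of the trace and operator norms in this space we obtain

$$
\operatorname{vr}(B_1)\le w,\qquad\operatorname{vr}(B_\infty)=\big(\mathbb E\|\Theta\|_\infty^{-m}\big)^{1/m}\ge1/w.
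$$

For the upper bound put $\epsilon=\delta/2N$, and take a maximal family of states $\tau_j$ at mutual operator distance greater than $\epsilon$. The brackets $[\tau_j-\epsilon\mathbf 1,\tau_j+\epsilon\mathbf 1]$ have width $\delta$ and cover $\mathcal Q(V)$. The sets $\tau_j-\mathbf 1/N+(\epsilon/2)B_\infty$ are disjoint and lie in $3B_1$. So there are at most $(12Nw^2/\delta)^m$ of them.

For the lower bound consider the states whose densities lie in one bracket $[f^L,f^U]$. Subtract one of these states from all of them, obtaining a compact convex set $L$. The function $s(X)=\sup_{\Delta\in L}\operatorname{Tr}\Delta X$ is sublinear and does not change when a multiple of $\mathbf 1$ is added to $X$. Since $Ns(uu^*)\le f^U(u)-f^L(u)$, the mean of $s(uu^*)$ is at most $\delta/N$.

Given its eigenvalues, $\Theta+\|\Theta\|_\infty\mathbf 1$ is distributed as a positive combination of uniformly distributed projections $uu^*$, with total weight $N\|\Theta\|_\infty$. Hence $\operatorname{vr}(L)\le\mathbb E\,s(\Theta)\le\delta w$. On the other hand, $\mathcal Q(V)$ contains $(\mathbf 1+B_\infty)/N$, whose volume radius is at least $1/(Nw)$. At least $(\delta Nw^2)^{-m}$ brackets are therefore needed. ∎

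An $L^2$ bracket of width $\delta\le1$ for root densities gives an $L^1$ bracket of width at most $3\delta$ for densities. The entropy condition of Wong and Shen [22], used in [8], reads

$$
\int_{\delta^2/2^8}^{\sqrt2\delta}H_B^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\delta^2,
$$

where $H_B$ refers to root densities. For $\mathcal P_{\rm unif}$ and small $\delta$ it forces $N\le C\sqrt n\,\delta$. Thus no entropy bound valid for all measurements can make this condition yield consistency beyond $N=o(\sqrt n)$.

Our replacement is a bound that does not involve the dimension. Put $\Lambda(t)=t/(1+t)$, and let $\gamma_1,\gamma_2,\dots$ be independent standard real Gaussians. Representing a positive matrix as the covariance of a Gaussian vector is a familiar device in semidefinite programming; see [4]. We combine it with the Sudakov–Fernique inequality [6]: of two centred Gaussian processes, the one whose increments have smaller variances has the smaller expected supremum.

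**Lemma 4.2.** *For all positive semidefinite matrices $B_1,\dots,B_n$ on $V$,*

$$
\mathbb E\sup_{\tau\in\mathcal Q(V)}\sum_{i=1}^n\gamma_i\Lambda(\operatorname{Tr}\tau B_i)\le80\sqrt2\,\Big(\sum_{i=1}^n\operatorname{Tr}B_i\Big)^{1/2}.
$$

*Proof.* Suppose first that $B_i=a_ia_i^*$, and put $S^2=\sum_i\|a_i\|^2$. Let $\xi$ be a circularly symmetric complex Gaussian vector with covariance $\tau$. Then $|\langle a,\xi\rangle|^2$ is exponential with mean $\langle a,\tau a\rangle$, so

$$
\Lambda(\langle a,\tau a\rangle)=\mathbb E_\xi\,g(\langle a,\xi\rangle),\qquad g(\zeta)=1-e^{-|\zeta|^2}. \tag{4.1}
$$

The function $g$ is 1-Lipschitz on $\mathbb C$. Define

$$
W(R)=\sup_{\|x\|\le R}\sum_i\gamma_i\,g(\langle a_i,x\rangle)\ge0.
$$

Compare this process with $x\mapsto\operatorname{Re}\langle\sum_i\zeta_ia_i,x\rangle$, where the real and imaginary parts of the $\zeta_i$ are independent standard Gaussians. The increments of the latter have variance $\sum_i|\langle a_i,x-x'\rangle|^2$. Therefore

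$$
\mathbb E\,W(R)\le R\,\mathbb E\Big\|\sum_i\zeta_ia_i\Big\|\le\sqrt2\,RS.
$$

Since $\mathbb E\|\xi\|^2=1$, identity (4.1) and Markov's inequality give

$$
\sum_i\gamma_i\Lambda(\langle a_i,\tau a_i\rangle)\le\mathbb E_\xi W(\|\xi\|)\le W(1)+\sum_{k\ge1}4^{1-k}W(2^k).
$$

The right side does not depend on $\tau$, and its mean is at most $5\sqrt2\,S$. This proves the rank one case with constant $5\sqrt2$.

In general, identify $V$ with $\mathbb C^N$ and let $\varepsilon$ be uniform on $\{-1,1\}^N$. For $B\ge0$ put

$$
t=\operatorname{Tr}\tau B,\qquad T=\langle B^{1/2}\varepsilon,\tau B^{1/2}\varepsilon\rangle.
$$

Then $\mathbb ET=t$. Diagonalizing the entrywise real part of $B^{1/2}\tau B^{1/2}$ gives $T=\sum_k\lambda_k(e_k\cdot\varepsilon)^2$, with real unit vectors $e_k$ and nonnegative $\lambda_k$ of sum $t$. Khintchine's inequality $\mathbb E(e_k\cdot\varepsilon)^8\le105$ then yields $\|1+T\|_{L^4}\le4(1+t)$.

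Define $t',T'$ in the same way from a second state $\tau'$. We have $T-T'=(\Lambda(T)-\Lambda(T'))(1+T)(1+T')$, so by Hölder's inequality

$$
|\Lambda(t)-\Lambda(t')|=\frac{|\mathbb E(T-T')|}{(1+t)(1+t')}\le16\,\|\Lambda(T)-\Lambda(T')\|_{L^2}.
$$

Put $a_{i,\varepsilon}=B_i^{1/2}\varepsilon$, and take independent standard Gaussians $\gamma_{i,\varepsilon}$. By the last display and Sudakov–Fernique, the expectation in the lemma is at most

$$
16\cdot2^{-N/2}\,\mathbb E\sup_\tau\sum_{i,\varepsilon}\gamma_{i,\varepsilon}\Lambda(\langle a_{i,\varepsilon},\tau a_{i,\varepsilon}\rangle).
$$

Apply the rank one case to these $n2^N$ vectors, and use $2^{-N}\sum_\varepsilon\|a_{i,\varepsilon}\|^2=\operatorname{Tr}B_i$. ∎

We can now prove the upper bound. The use of a bounded transform of the likelihood ratio in a convex model follows van de Geer [21], and its use under misspecification follows [3]. The volume argument at the end is related to Blum and Kalai's analysis of universal portfolios [5].

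**Theorem 4.3.** *For every measurement, every state $\rho$, every subspace $V$ of dimension $N$, and all $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*

$$
h^2(\hat P,P_\rho)\le C\Big(\inf_{\sigma\in\mathcal Q(V)}h^2(P_\sigma,P_\rho)+\min\Big\{\sqrt{\frac Nn},\frac{N^2}n\Big\}+\frac tn\Big).
$$

*Proof.* Write $P=P_\rho$ and $p=p_\rho$. Choose $\sigma\in\mathcal Q(V)$, invertible on $V$, such that $b^2=h^2(P_\sigma,P)$ is within $1/n$ of the infimum. Put $q=p_\sigma$. Then $q>0$ wherever $A\ne0$. Set $B=A/q$ there and $B=0$ elsewhere. With the convention $0/0=0$, define

$$
f_\tau=\frac{p_\tau-q}{p_\tau+q}=2\Lambda(\operatorname{Tr}\tau B)-1_{\{A\ne0\}}.
$$

These functions are bounded by one, they are continuous and concave in $\tau$, and $f_\sigma=0$. Since $(1-u)/(1+u)\ge(1-u)/2$ for $u\ge0$, inequality (2.3) with $\tau=\sigma$ implies

$$
\mathbb P_nf_{\hat\rho}\ge0. \tag{4.2}
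$$

*Moments.* Let $D=\int f_\tau^2(p_\tau+q)\,d\mu$. Then

$$
h^2(P_\tau,P_\sigma)\le D\le2h^2(P_\tau,P_\sigma),\qquad\int f_\tau q\,d\mu=-D/2.
$$

Write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ and apply Cauchy–Schwarz. Using also $p\le2q+2(\sqrt p-\sqrt q)^2$, we obtain

$$
|Pf_\tau+D/2|\le b^2+2b\sqrt D\le D/4+5b^2,\qquad Pf_\tau^2\le2D+2b^2. \tag{4.3}
$$

*Localization.* Fix $\delta>0$ with $\delta\ge320b^2$, and let

$$
K=\{\tau\in\mathcal Q(V):h^2(P_\tau,P_\sigma)\le\delta\}.
$$

This set is compact and convex, and $Pf_\tau^2\le5\delta$ on it. Let $\mathcal E$ be the event that some $\tau^*\in K$ satisfies

$$
h^2(P_{\tau^*},P_\sigma)=\delta,\qquad\mathbb P_nf_{\tau^*}\ge0.
$$

If $\hat\rho\notin K$, then (4.2) and concavity provide such a point on the segment from $\sigma$ to $\hat\rho$. So outside $\mathcal E$ we have $h^2(\hat P,P)\le2\delta+2b^2$. We bound the probability of $\mathcal E$ in two ways.

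*The rate $\sqrt{N/n}$.* Let $E=\{p\le4q\}$. Then $P(E^c)\le4b^2$, and $\int_E\operatorname{Tr}B\,dP\le4N$ by (2.2). Split

$$
\Lambda(\operatorname{Tr}\tau B)=\Lambda(\operatorname{Tr}\tau B1_E)+\Lambda(\operatorname{Tr}\tau B)1_{E^c}.
$$

The second term lies between $0$ and $1_{E^c}$. For the first we use Gaussian symmetrization,

$$
\mathbb E\sup_g(\mathbb P_n-P)g\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_g\sum_i\gamma_ig(Z_i),
$$

and apply Lemma 4.2 conditionally on the data. With Jensen's inequality this gives

$$
\mathbb E\sup_{\tau\in\mathcal Q(V)}(\mathbb P_n-P)f_\tau\le C\sqrt{N/n}+8b^2.
$$

Let $S=\sup_{\tau\in K}(\mathbb P_n-P)f_\tau$. For a separable class bounded by one with variances at most $5\delta$, Talagrand's inequality in Bousquet's form [6, Chapter 12] says that

$$
S\le2\,\mathbb ES+C\sqrt{\delta t/n}+Ct/n
$$

with probability at least $1-e^{-t}$. On $\mathcal E$, however, (4.3) gives $S\ge\delta/4-5b^2\ge\delta/5$. Hence $\mathbb P(\mathcal E)\le e^{-t}$ when $\delta$ is a sufficiently large absolute multiple of $b^2+\sqrt{N/n}+t/n$.

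*The rate $N^2/n$.* We may assume $N\ge2$. The set $K$ has nonempty interior in an affine space of dimension $m=N^2-1$. Let $\nu$ be normalized volume on $K$, and consider the random set

$$
L=\{\tau\in K:|(\mathbb P_n-P)f_\tau|>\delta/16\}.
$$

Bernstein's inequality and Fubini's theorem give $\mathbb E\,\nu(L)\le2e^{-cn\delta}$.

Suppose that $\mathcal E$ occurs. For $\tau\in K$ put $\tau'=\tau^*+(\tau-\tau^*)/64\in K$. By convexity $h^2(P_{\tau'},P_{\tau^*})\le4\delta/64$, so the triangle inequality gives $h^2(P_{\tau'},P_\sigma)\ge\delta/2$. If neither $\tau$ nor $\tau'$ belonged to $L$, then (4.3) would give

$$
\mathbb P_nf_\tau\ge-\frac{3\delta}2-\frac\delta{64}-\frac\delta{16}\ge-2\delta,\qquad
\mathbb P_nf_{\tau'}\le-\frac\delta8+\frac\delta{64}+\frac\delta{16}=-\frac{3\delta}{64}.
$$

This contradicts the concavity inequality $\mathbb P_nf_{\tau'}\ge\mathbb P_nf_\tau/64$.

Thus for every $\tau\in K$, one of $\tau,\tau'$ lies in $L$. The map $\tau\mapsto\tau'$ multiplies volume by $64^{-m}$, so $(1+64^m)\nu(L)\ge1$. By Markov's inequality,

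$$
\mathbb P(\mathcal E)\le2(1+64^m)e^{-cn\delta}.
$$

This is at most $e^{-t}$ when $\delta$ is a sufficiently large absolute multiple of $b^2+(N^2+t)/n$. The smaller of the two choices of $\delta$ proves the theorem. ∎

**Corollary 4.4.** *For $N\ge2$ and $n\ge1$, with suprema over all measurements $\mathbf M$ and all states $\rho$ on $\mathbb C^N$,*

$$
c\,r(N,n)\le\sup_{\mathbf M}\inf_{\tilde P}\sup_\rho\mathbb E\,h^2(\tilde P,P_\rho)\le\sup_{\mathbf M}\sup_\rho\mathbb E\,h^2(\hat P,P_\rho)\le C\,r(N,n).
$$

*Proof.* Integrate the tail bound of Theorem 4.3 and use $h^2\le2$. For the lower bound, apply Theorem 3.2 to the compression of the homodyne measurement to $V_N$. ∎

In the worst case, a small Hellinger error $\epsilon$ therefore costs on the order of $\min\{N/\epsilon^4,N^2/\epsilon^2\}$ observations.

## 5. Consistency

Now let $\mathcal H$ be infinite dimensional. Fix an orthonormal basis, and let the sieve be built on its first $N(n)$ vectors, where $N(n)\to\infty$. Write $\hat\rho_n$ and $\hat P_n$ for the estimators. In homodyne detection with efficiency $\eta\in(0,1]$, the result $X$ is replaced by $\sqrt\eta\,X+\sqrt{(1-\eta)/2}\,Y$, with $Y$ an independent standard Gaussian.

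**Corollary 5.1.** *If $N(n)=o(n)$, then $h(\hat P_n,P_\rho)\to0$ almost surely, for every measurement, basis and state. For homodyne detection with any fixed, known efficiency $\eta\in(0,1]$, also $\|\hat\rho_n-\rho\|_1\to0$ almost surely.*

*Proof.* The normalized truncations of $\rho$ converge to $\rho$ in trace norm, so the approximation error tends to zero by (2.1). Apply Theorem 4.3 with $t=2\log n$, and then the Borel–Cantelli lemma.

The second assertion is a form of the quantum continuity theorem of [7]. Put $w=s(\cos\phi,\sin\phi)$. Taking Fourier transforms in $x$ and dividing by that of the noise gives

$$
\int_0^\pi|\chi_{\hat\rho_n}(w)-\chi_\rho(w)|\,\frac{d\phi}\pi\le2e^{(1-\eta)s^2/(4\eta)}\,h(\hat P_n,P_\rho)\longrightarrow0
$$

for each $s$. Every matrix element $\langle\psi_j,\tau\psi_k\rangle$ is the integral of $\chi_\tau$ against a fixed polynomial times a Gaussian, and $|\chi_\tau|\le1$. By dominated convergence, all matrix elements of $\hat\rho_n$ converge to those of $\rho$. States that converge in this way to a state converge in trace norm [17], as used in [8]. ∎

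The growth condition cannot be weakened for all measurements at once. The obstruction is the one met by a histogram with $N$ cells.

**Proposition 5.2.** *There is an informationally complete measurement with the following property, for number state sieves with $N(n)\to\infty$. If $N(n)=o(n)$, the estimator is almost surely consistent in trace norm at every state. Otherwise, at the vacuum $\psi_0\psi_0^*$, it fails to converge in probability both in Hellinger distance and in trace norm.*

*Proof.* List the dyadic intervals of $[0,1)$ in order of decreasing length as $I_0,I_1,\dots$. Toss a fair coin and record the result. On heads, perform ideal homodyne detection. On tails, count photons, and if the count is $k$, report only a uniform random point of $I_k$. The homodyne part gives informational completeness and, by the proof of Corollary 5.1, the first assertion.

Suppose that $N(n)\ge an$ along a subsequence, with $a>0$, and let $\rho$ be the vacuum. On $[0,1)$ the densities are $p_\tau=\frac12\sum_k\tau_{kk}1_{I_k}/|I_k|$. Let $l$ be the largest integer such that all dyadic intervals of length $2^{-l}$ have index below $N(n)$. Then $s=n2^{-l}\le4/a$.

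Let $I=I_k$ have this length and contain $n_I$ observations. Inequality (2.3) with $\tau=\psi_k\psi_k^*$ gives $\max_Ip_{\hat\rho_n}\ge n_I/(2n|I|)$. The fitted density is constant on each half of $I$, so $\hat P_n(I)\ge n_I/(4n)$. On the other hand, $P_\rho(I)=s/(2n)$.

If $U$ is the union of those intervals of length $2^{-l}$ with $n_I\ge4s$, it follows that

$$
\hat P_n(U)-P_\rho(U)\ge\mathbb P_n(U)/8.
$$

Moreover,

$$
\mathbb E\,\mathbb P_n(U)=\tfrac12\,\mathbb P\big(1+\operatorname{Bin}(n-1,s/(2n))\ge4s\big).
$$

The last probability is one for $s\le1/4$. By Poisson approximation it is bounded away from zero for large $n$, uniformly in $1/4\le s\le4/a$. Thus the bounded variable $\|p_{\hat\rho_n}-p_\rho\|_{L^1}$ does not tend to zero in probability. Now apply (2.1). ∎

It remains to ask whether the trace norm conclusion of Corollary 5.1 holds for every informationally complete measurement. It does not, whatever estimator is used. The link between consistent estimation and Baire classes is classical; see Le Cam and Schwartz [14]. Our construction is in the spirit of Mazurkiewicz's examples on weak sequential closures [16]. Innocenti et al. [12] point out that an informationally complete measurement can be very sensitive to statistical noise. Here even pointwise consistency is impossible.

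**Theorem 5.3.** *On an infinite dimensional separable Hilbert space there are an informationally complete measurement with countably many outcomes and a unit vector $e$ such that no sequence of estimators of $\langle e,\rho e\rangle$ is consistent in probability at every state $\rho$.*

*Proof.* Let $\mathcal C$ be the set of subsets of $\{0,1,2,\dots\}$ that contain $0$, with the product topology. It is a compact metric space. The set $F$ of its finite members is countable, and both $F$ and its complement are dense.

For $t\in F$ and $\omega\in\mathcal C$, write $t\preceq\omega$ if $\omega\cap[0,\max t]=t$, and write $t\prec\omega$ if in addition $t\ne\omega$. The function $\omega\mapsto1_{\{t\preceq\omega\}}$ is continuous.

Take an orthonormal basis consisting of $e$ and vectors $a_s,b_s$ for $s\in F$. For $t\in F$ define the diagonal contractions

$$
R_t=2^{1-|t|}\sum_{s\succeq t}b_sb_s^*,\qquad X_t=a_ta_t^*+R_t,\qquad Y_t=\sum_{s\succ t}a_sa_s^*+R_t,
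$$

where the sums run over $s\in F$. Add the contractions $uv^*+vu^*$ and $i(uv^*-vu^*)$ for all pairs of distinct basis vectors $u,v$. Enumerate all the $X_t$, the $Y_t$ and these operators as $O_1,O_2,\dots$, and define

$$
\mathbf M(\{(k,\pm)\})=2^{-k-1}(\mathbf 1\pm O_k).
$$

To prove informational completeness, let $\Delta$ be a difference of states with $\operatorname{Tr}\Delta O_k=0$ for all $k$. Then $\Delta$ is diagonal. Put $\beta_s=\langle b_s,\Delta b_s\rangle$. For every $t\in F$, absolute summability gives

$$
0=\operatorname{Tr}\Delta Y_t-\sum_{t'\succ t}\operatorname{Tr}\Delta X_{t'}
=\sum_{s\succeq t}\beta_s\Big(2^{1-|t|}-\sum_{j=|t|+1}^{|s|}2^{1-j}\Big)
=\sum_{s\succeq t}2^{1-|s|}\beta_s.
$$

Subtracting the same identities for all $t\cup\{j\}$ with $j>\max t$ leaves $\beta_t=0$. The equations for the $X_t$ now give $\langle a_t,\Delta a_t\rangle=0$, and $\operatorname{Tr}\Delta=0$ gives $\Delta=0$.

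Next define the diagonal states

$$
\rho_\omega=\tfrac12(ee^*+b_\omega b_\omega^*)\quad(\omega\in F),\qquad
\rho_\omega=\sum_{t\in F,\ t\preceq\omega}2^{-|t|}a_ta_t^*\quad(\omega\notin F).
$$

In both cases

$$
\operatorname{Tr}\rho_\omega X_t=\operatorname{Tr}\rho_\omega Y_t=2^{-|t|}1_{\{t\preceq\omega\}},
$$

and the remaining $O_k$ have mean zero. So every outcome probability is continuous in $\omega$. By dominated convergence, $\omega\mapsto P_{\rho_\omega}$ is continuous in total variation.

Suppose that $T_n$ were consistent. We may assume $0\le T_n\le1$. The functions $\omega\mapsto\mathbb E_{\rho_\omega}T_n$ are then continuous and converge pointwise to $\frac121_F$. By Baire's theorem, a pointwise limit of continuous functions on a compact metric space has a point of continuity. The function $1_F$ has none. ∎

**Concluding remarks.** Theorem 3.2 is a minimax statement, and the necessity of $N(n)=o(n)$ concerns all measurements at once. Neither excludes faster rates or larger sieves for a particular detector at a fixed state. In particular, for homodyne detection at a fixed state we have proved only that $o(n)$ is sufficient.

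The upper bound uses independent repetitions of one measurement. Recorded random settings are covered, since they can be included in the outcome. Settings chosen from earlier results are not covered, and we do not know whether maximum likelihood has a comparable bound without logarithms in that case. We have made no attempt to optimize the constants.
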